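# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF FILTER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two theorems of Ribeiro, Karas and Gonzaga on filter methods, keeping their hypotheses and conclusions. In both, the problem functions are twice continuously differentiable and the iterates form an infinite bounded sequence. The first theorem gives a stationary accumulation point when the step satisfies an efficiency condition near feasible non-stationary points. We derive it from one lemma that holds however the step is computed. The second says that a trust-region SQP step is efficient, given standard conditions on its two components, bounded model Hessians, and the Mangasarian–Fromovitz condition at feasible accumulation points. We prove it without case distinctions, by exhibiting one radius below which the trust region cannot shrink.

**Key words.** Filter methods, global convergence, sequential quadratic programming, trust regions

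**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction.

Consider the problem

$$
(P)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_E(x)=0,\quad f_I(x)\le 0,
$$

where $E$ and $I$ partition $\{1,\dots,m\}$ and each $f_i:\mathbb R^n\to\mathbb R$ is smooth. The Jacobians of $f_E$ and $f_I$ are written $A_E$ and $A_I$. A point is *stationary* if it is feasible and satisfies the Karush–Kuhn–Tucker (KKT) conditions. Infeasibility is measured by

$$
h(x)=\|f^+(x)\|,\qquad f_i^+=f_i\ \ (i\in E),\qquad f_i^+=\max\{0,f_i\}\ \ (i\in I).
$$

Any norm on $\mathbb R^m$ may be used here. On $\mathbb R^n$ we use the Euclidean norm.

A filter, as introduced by Fletcher and Leyffer [3], stores pairs of values of $(f_0,h)$ and refuses a trial point unless it improves on each stored pair in some component. Global convergence was established by Chin and Fletcher [1] for steps based on linear programming. For sequential quadratic programming (SQP), it was proved by Fletcher, Leyffer and Toint [4] with globally solved subproblems, and by Fletcher, Gould, Leyffer, Toint and Wächter [2] with approximate composite steps. Wächter and Biegler [11] treated line searches. These analyses remain in use: Kiessling, Leyffer and Vanaret [7] adapt [4] to funnel methods, and Xu and Shames [12] apply the line-search theory to optimal control.

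Gonzaga, Karas and Vanti [5] separated the filter from the step by means of an efficiency condition, which they verified for inexact restoration. Ribeiro, Karas and Gonzaga [10] weakened this condition to Hypothesis H3 below and proved two theorems. For smooth problems and infinite bounded sequences of iterates, H3 yields a stationary accumulation point [10, Theorem 2.5]. Under the further Hypotheses H4–H7 below, an SQP step satisfies H3 [10, Theorem 3.7]. Slanting filters were studied in [6], and Periçaro, Ribeiro and Karas [9] extended the framework to cover both filter rules.

In this paper we reprove both theorems of [10]. The original arguments use three lemmas and two cases for the first, and five more lemmas and three cases for the second. Ours use one short lemma each and no cases. Beyond elementary analysis, we need only Farkas' lemma and the variational inequality for projections onto convex sets.

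For the first theorem, we show that every run with bounded iterates contains iterations at which both the infeasibility and the scaled objective decrease are small. Hypothesis H3 then enters only once. The ingredients are the usual ones: the separation of filter entries and the forced decrease of $h$, both found in [10]. What changes is the intermediate statement, which turns the two cases of [10] into consecutive steps.

For the second theorem, we use the fact that backtracking cannot jump over a wide enough interval of acceptable radii. This idea is due to the early filter analyses, notably [4], which is the closest precedent for our proof. The filter slack $H_k$ and the square-root estimate come from [5], and the inequality $h(x^k)\le H_k$ is already used in [10]. Our contribution is to place the interval at a geometric mean, the radius $s_k$ of (3.8). At that scale all error terms are negligible at once. This removes the separate estimates of $f_0$ along the two components of the step, the nested neighborhoods, and the case analysis on the final radius.

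Section 2 treats the general algorithm and Section 3 the SQP step.

## 2. The algorithm.

We begin with the general method of [10]. Write

$$
f_0^k=f_0(x^k),\qquad h_k=h(x^k),\qquad \delta_k=f_0^k-f_0^{k+1}.
$$

A finite set $F\subset\mathbb R^2$ *forbids* a point $x$ if $f_0(x)\ge\tilde f$ and $h(x)\ge\tilde h$ for some $(\tilde f,\tilde h)\in F$.

**Algorithm 2.1.** *General filter method*

*Data:* $x^0\in\mathbb R^n$, $\alpha\in(0,1)$, $F_0=\emptyset$. For $k=0,1,2,\dots$:

1. Let $\bar F_k=F_k\cup\{(f_0^k-\alpha h_k,\ (1-\alpha)h_k)\}$.
2. Stop if $x^k$ is stationary. Otherwise find a point $x^{k+1}$ not forbidden by $\bar F_k$.
3. If $\delta_k>0$, let $F_{k+1}=F_k$ (an *$f_0$-iteration*). Otherwise let $F_{k+1}=\bar F_k$ (an *$h$-iteration*).

As in [10], we assume throughout that the sequence $(x^k)$ is infinite. Put

$$
v_k=\min\big(\{1\}\cup\{\tilde h\mid(\tilde f,\tilde h)\in F_k\}\big).
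$$

The hypotheses are the following.

**H1.** The functions $f_0,\dots,f_m$ are of class $C^2$.

**H2.** All iterates belong to a compact convex set $X$.

**H3.** Each feasible non-stationary $\bar x\in X$ has a neighborhood $V$ and a constant $M>0$ such that $\delta_k\ge Mv_k$ whenever $x^k\in V$.

The pair created at iteration $k$ is in force when $x^{k+1}$ is chosen, and forever after if $k$ is an $h$-iteration. Hence

$$
\max\{f_0^k-f_0^l,\ h_k-h_l\}>\alpha h_k
\quad\text{if } l=k+1, \text{ or if } l>k \text{ and } k \text{ is an $h$-iteration.}
\tag{2.1}
$$

Taking $l=k+1$ shows that

$$
h_k=0\ \Longrightarrow\ \delta_k>0. \tag{2.2}
$$

Thus every $h$-iteration has $h_k>0$, and so $v_k>0$ for all $k$.

The next lemma does not use H3.

**Lemma 2.2.** *Assume H1 and H2. For every $\varepsilon>0$, infinitely many indices $k$ satisfy both $h_k<\varepsilon$ and $\delta_k<\varepsilon v_k$.*

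*Proof.* Suppose instead that, for all $k\ge k_0$,

$$
\delta_k<\varepsilon v_k\ \Longrightarrow\ h_k\ge\varepsilon. \tag{2.3}
$$

The $h$-iterations $k\ge k_0$ have $\delta_k\le0$, hence $h_k\ge\varepsilon$. By (2.1), their pairs $(f_0^k,h_k)$ are more than $\alpha\varepsilon$ apart in the maximum norm. These pairs lie in a bounded set, so there are finitely many $h$-iterations.

After the last one, $v_k$ is a positive constant and the bounded sequence $(f_0^k)$ decreases, so $\delta_k\to0$. For all large $k$, (2.3) then gives $h_k\ge\varepsilon$, and (2.1) gives $h_{k+1}<h_k-\alpha\varepsilon$. This is impossible because $h\ge0$. $\square$

**Theorem 2.3** ([10, Theorem 2.5]). *Under H1–H3, some accumulation point of $(x^k)$ is stationary.*

*Proof.* By Lemma 2.2 there are indices $k_1<k_2<\cdots$ with $h_{k_j}<1/j$ and $\delta_{k_j}<v_{k_j}/j$. Let $\bar x\in X$ be an accumulation point of $(x^{k_j})$. Then $\bar x$ is feasible, and no choice of $V$ and $M$ satisfies the inequality of H3 at $\bar x$. Hence $\bar x$ is stationary. $\square$

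## 3. Sequential quadratic programming.

We now describe the SQP step of [10], which is modeled on [2], and show that it satisfies H3.

**The step computation.** At $x^k$ the objective is replaced by

$$
m_k(x^k+d)=f_0^k+\nabla f_0(x^k)^Td+\tfrac12d^TB_kd,
$$

with $B_k$ symmetric. The feasible set is replaced by $\mathcal L(x^k)$, where

$$
\mathcal L(x)=\{x+d\mid f_E(x)+A_E(x)d=0,\ \ f_I(x)+A_I(x)d\le0\}.
$$

**Feasibility step.** If $\mathcal L(x^k)\neq\emptyset$, the method computes $n^k$ such that $z^k=x^k+n^k\in\mathcal L(x^k)$. Its length is controlled as follows.

**H4.** There are $h_*>0$ and $c_n>0$ such that $\|n^k\|\le c_nh_k$ whenever $h_k\le h_*$ and $\mathcal L(x^k)\ne\emptyset$.

**Tangential step.** Given a radius $\Delta$ with $\|n^k\|\le\xi\Delta$, where $\xi\in(0,1)$ is fixed, a step $t_\Delta$ is added to reduce the model. The trial step $d_\Delta=n^k+t_\Delta$ satisfies

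$$
x^k+d_\Delta\in\mathcal L(x^k),\qquad\|d_\Delta\|\le\Delta.
$$

Its actual and predicted reductions are

$$
\mathit{ared}=f_0^k-f_0(x^k+d_\Delta),\qquad \mathit{pred}=m_k(x^k)-m_k(x^k+d_\Delta).
$$

**Restoration procedure.** When these steps are unavailable, a separate procedure returns a point $x^{k+1}$ not forbidden by $\bar F_k$. We use no other property of it.

**Algorithm 3.1.** *SQP computation of $x^{k+1}$*

*Constants:* $0<\Delta_{\min}<\Delta_{\max}$ and $c_p,\xi,\eta,\gamma\in(0,1)$. *Data:* $x^k$, $\bar F_k$, $B_k$ and $\Delta\in[\Delta_{\min},\Delta_{\max}]$.

1. If $\mathcal L(x^k)=\emptyset$, obtain $x^{k+1}$ by restoration and exit. Otherwise compute $n^k$.
2. If $\|n^k\|>\xi\Delta$, obtain $x^{k+1}$ by restoration and exit. Otherwise compute $d_\Delta$.
3. *Reject* $\Delta$ if $\bar F_k$ forbids $x^k+d_\Delta$, or if both $\mathit{pred}\ge c_ph_k^2$ and $\mathit{ared}<\eta\,\mathit{pred}$. In that event, replace $\Delta$ by $\gamma\Delta$ and return to step 2.
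4. Otherwise *accept* $\Delta$ and exit with $x^{k+1}=x^k+d_\Delta$.

For $z\in\mathcal L(x)$, define the projected gradient direction

$$
d^c(x,z)=P_{\mathcal L(x)}\big(z-\nabla f_0(x)\big)-z,
$$

where $P$ denotes the Euclidean projection. Two more hypotheses concern the model.

**H5.** Every trial step satisfies $m_k(x^k+d_\Delta)\le m_k(y)$ for all $y$ in the segment $[z^k,\ z^k+d^c(x^k,z^k)]$ with $\|y-x^k\|\le\Delta$.

**H6.** There is $\beta>0$ with $\|B_k\|\le\beta$ for all $k$.

In [10] the Cauchy condition is imposed along the whole ray from $z^k$ in the direction $d^c(x^k,z^k)$. That requirement implies H5.

**Remarks.** The *filter slack* is

$$
H_k=\min\big(\{1\}\cup\{\tilde h\mid(\tilde f,\tilde h)\in F_k,\ \tilde f\le f_0^k\}\big),
$$

so $0<v_k\le H_k\le1$. We record three immediate facts.

First, $F_k$ does not forbid $x^k$, since $F_0=\emptyset$ and $F_k\subset\bar F_{k-1}$ for $k\ge1$. Therefore

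$$
h_k\le H_k\quad\text{whenever } h_k\le1. \tag{3.1}
$$

Second,

$$
f_0(y)<f_0^k-\alpha h_k\ \text{ and }\ h(y)<H_k\quad\Longrightarrow\quad\bar F_k\text{ does not forbid }y. \tag{3.2}
$$

Indeed, the first inequality handles the pair created at iteration $k$ and all pairs with $\tilde f>f_0^k$. The second handles the remaining pairs.

Third, trial points satisfy the linearized constraints and lie within distance $\Delta_{\max}$ of $X$. Under H1, H2 and H6, Taylor's theorem thus gives a constant $C$ such that every trial step satisfies

$$
|\mathit{ared}-\mathit{pred}|\le C\Delta^2,\qquad h(x^k+d_\Delta)\le C\Delta^2. \tag{3.3}
$$

Let $\bar x$ be feasible, with active set $\bar I=\{i\in I\mid f_i(\bar x)=0\}$. The *Mangasarian–Fromovitz condition* (MFCQ) holds at $\bar x$ if $A_E(\bar x)$ has full row rank and some $w$ satisfies $A_E(\bar x)w=0$ and $A_{\bar I}(\bar x)w<0$. Our only lemma in this section is a form of a known fact: under MFCQ, projected gradients can tend to zero only at KKT points (see [5, 8]). We include a direct proof.

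**Lemma 3.2.** *Assume H1, and let $\bar x$ be a feasible non-stationary point at which MFCQ holds. There are $\sigma>0$ and a neighborhood $U$ of $\bar x$ such that, for every $x\in U$, the set $\mathcal L(x)$ is nonempty and*

$$
\|d^c(x,z)\|\ge\sigma,\qquad-\nabla f_0(x)^Td^c(x,z)\ge\sigma\|d^c(x,z)\|\qquad\text{for all }z\in U\cap\mathcal L(x). \tag{3.4}
$$

*Proof.* Since the KKT conditions fail, Farkas' lemma gives $u$ with $\nabla f_0(\bar x)^Tu<0$, $A_E(\bar x)u=0$ and $A_{\bar I}(\bar x)u\le0$. Adding a small positive multiple of $w$ and then scaling down, we arrange that

$$
\nabla f_0(\bar x)^Tu<0,\qquad A_E(\bar x)u=0,\qquad f_I(\bar x)+A_I(\bar x)u<0. \tag{3.5}
$$

For $x$ near $\bar x$, define

$$
y(x)=x+u-A_E(x)^T\big(A_E(x)A_E(x)^T\big)^{-1}\big(f_E(x)+A_E(x)u\big),
$$

omitting the last term if $E=\emptyset$. This map is continuous and $y(\bar x)=\bar x+u$. The point $y(x)$ satisfies the linearized equalities by construction, and the linearized inequalities near $\bar x$ by (3.5). Thus $y(x)\in\mathcal L(x)$.

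For $z\in\mathcal L(x)$ and $d=d^c(x,z)$, the variational inequality of the projection reads

$$
\big(\nabla f_0(x)+d\big)^T(y-z-d)\ge0\qquad\text{for all }y\in\mathcal L(x). \tag{3.6}
$$

With $y=y(x)$, the left side is a continuous function of $(x,z,d)$ whose value at $(\bar x,\bar x,0)$ is $\nabla f_0(\bar x)^Tu<0$. So there are $U$ and $\sigma$ for which it is negative whenever $x,z\in U$ and $\|d\|<\sigma$. This proves the first inequality of (3.4). Taking $y=z$ in (3.6) gives $-\nabla f_0(x)^Td\ge\|d\|^2$, and the second follows. $\square$

The last hypothesis is the constraint qualification.

**H7.** MFCQ holds at each feasible accumulation point of $(x^k)$.

**Theorem 3.3** ([10, Theorem 3.7]). *Let Algorithm 2.1 take its steps from Algorithm 3.1, and assume H1, H2 and H4–H7. Each feasible non-stationary $\bar x\in X$ has a neighborhood $V$ and a constant $M>0$ such that*

$$
f_0(x^k)-f_0(x^{k+1})\ge M\sqrt{H_k}\qquad\text{whenever }x^k\in V.
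$$

*Consequently H3 holds, and $(x^k)$ has a stationary accumulation point.*

*Proof.* Suppose that no such $V$ and $M$ exist. Then there are indices $k_j$ with $x^{k_j}\to\bar x$ and $\delta_{k_j}<\sqrt{H_{k_j}}/j$. We drop the subscript $j$: all limits, and the phrase "for large $k$", refer to this sequence of indices.

*Choice of the radius.* We have $h_k\to0$, so (3.1) gives $h_k/\sqrt{H_k}\le\sqrt{h_k}\to0$. Therefore

$$
\rho_k:=\frac{\max\{h_k,\delta_k\}}{\sqrt{H_k}}\longrightarrow0. \tag{3.7}
$$

Each $\rho_k$ is positive by (2.2), so no index occurs infinitely often. Hence $\bar x$ is an accumulation point of the iterates, and by H7, Lemma 3.2 applies to it. Let $s_k$ be the geometric mean of the numerator and denominator in (3.7):

$$
s_k=\sqrt{\rho_kH_k}. \tag{3.8}
$$

Since $H_k\le1$ and $\max\{h_k,\delta_k\}=\sqrt{\rho_k}\,s_k$, we have

$$
s_k\to0,\qquad s_k^2=o(H_k),\qquad\max\{h_k,\delta_k\}=o(s_k). \tag{3.9}
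$$

For large $k$, Lemma 3.2 gives $\mathcal L(x^k)\ne\emptyset$, and then H4 gives $\|n^k\|=o(s_k)$. In particular $z^k\to\bar x$, so (3.4) holds for $d^c=d^c(x^k,z^k)$.

*Radii $\Delta\ge s_k$ give a large predicted reduction.* For large $k$ we have $\|n^k\|\le\xi s_k$, so no such radius triggers restoration. Moreover, the vector

$$
p=n^k+\frac{s_k}{2}\,\frac{d^c}{\|d^c\|}
$$

has $\|p\|\le s_k$, and $x^k+p\in[z^k,z^k+d^c]$ because $s_k/2\le\sigma\le\|d^c\|$. By H5, H6 and (3.4), every radius $\Delta\ge s_k$ tried by the algorithm satisfies

$$
\mathit{pred}\ \ge\ -\nabla f_0(x^k)^Tp-\tfrac12p^TB_kp\ \ge\ \tfrac12\sigma s_k-\|\nabla f_0(x^k)\|\,\|n^k\|-\tfrac12\beta s_k^2 .
$$

The right side does not depend on $\Delta$ and equals $\tfrac12\sigma s_k-o(s_k)$. Hence, for large $k$ and all these radii,

$$
\mathit{pred}\ge\tfrac13\sigma s_k\ge c_ph_k^2. \tag{3.10}
$$

*Radii in $[s_k,\,s_k/\gamma]$ are accepted.* For these radii, both quantities in (3.3) are at most $Cs_k^2/\gamma^2$. By (3.9), for large $k$ this bound is less than both $H_k$ and $\tfrac13(1-\eta)\sigma s_k$. Together with (3.10) and $h_k=o(s_k)$, this gives

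$$
h(x^k+d_\Delta)<H_k,\qquad\mathit{ared}\ge\eta\,\mathit{pred}\ge\tfrac13\eta\sigma s_k>\alpha h_k .
$$

By (3.2) the trial point is not forbidden, and so $\Delta$ is accepted.

*The contradiction.* For large $k$, the first radius tried is at least $\Delta_{\min}\ge s_k$. A rejected radius $\Delta\ge s_k$ must exceed $s_k/\gamma$, so the next radius again exceeds $s_k$. Algorithm 3.1 therefore ends by accepting some $\Delta\ge s_k$. By (3.10) and the test in step 3,

$$
\delta_k=\mathit{ared}\ge\eta\,\mathit{pred}\ge\tfrac13\eta\sigma s_k,
$$

which contradicts (3.9). This proves the estimate.

Finally, $\sqrt{H_k}\ge H_k\ge v_k$, so H3 holds and Theorem 2.3 applies. $\square$

## 4. Conclusions.

Both theorems of [10] come down to the size of two numbers: the infeasibility $h_k$ and the objective decrease $\delta_k$. For infinite bounded runs on smooth problems, the filter alone produces a subsequence along which $h_k\to0$ and $\limsup\delta_k/v_k\le0$. Under H4–H7, the SQP step rules out such a subsequence near a feasible non-stationary point. Otherwise there would be a radius $s_k$ much larger than $h_k$ and $\delta_k$, yet much smaller than $\sqrt{H_k}$. Backtracking would stop before passing below it, and the objective would fall by a multiple of $s_k$.
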